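\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\def\N{{\mathbb N}}\def\Z{{\mathbb Z}}\def\R{{\mathbb R}}
\def\C{{\mathbb C}}\def\Q{{\mathbb Q}}\def\K{{\mathbb K}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ind}{\operatorname{ind}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\fo}{\mathcal O_{\mathrm{fin}}}

\begin{document}

\title{Translates of curves and holomorphic phase retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
By a theorem of Liehr, the modulus on the lines $\R+i\Lambda$ determines every entire function up to a constant phase exactly when $\Lambda$ lies in no arithmetic progression. We show that for functions of finite order the lines need not be straight: $\R$ may be replaced by the graph of any continuous function. If $\Lambda$ is a perturbed progression, it may be replaced by any non-vertical curve, however short. Both statements follow from a rigidity theorem for meromorphic functions whose level set contains incommensurable translates of an arc. Both apply to Gabor phase retrieval in $L^2(\R)$, and both fail for entire functions of infinite order.
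\end{abstract}

\maketitle

\section{Introduction and results}

\subsection{General statement}

Write $F\sim H$ if the functions $F$ and $H$ differ by a constant factor of modulus one. A set $\mathcal U\subseteq\C$ is a \emph{uniqueness set for the phase retrieval problem} in a class of entire functions if any two members $F,H$ of the class with $|F|=|H|$ on $\mathcal U$ satisfy $F\sim H$. We work in the class $\fo$ of entire functions of finite order, which contains the Paley--Wiener and Fock spaces.

Much is known when $\mathcal U$ consists of lines or circles. Two lines, or two $C^1$ curves, meeting at an angle outside $\pi\Q$ form a uniqueness set \cite{Jaming,Perez,CP}, and pairs of circles are analysed in \cite{CP}. Equidistant parallel lines do not form a uniqueness set \cite{AW,GL}. Three parallel lines with incommensurable distances do \cite{Wellershoff}, an observation also made by Jaming (see \cite{Liehr}). Liehr \cite[Theorem 1.1]{Liehr} settled the case of parallel lines: in any space of entire functions containing the exponentials, $e^{i\theta}(\R+i\Lambda)$ is a uniqueness set precisely if $\Lambda\subseteq\R$ lies in no arithmetic progression $a\Z+b$.

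This criterion involves only the set of translations, which suggests the following question.

\begin{quote}
\emph{Does the absence of an arithmetic progression still force uniqueness when the line is replaced by an arbitrary curve?}
\end{quote}

The proofs for lines compose two Schwarz reflections to obtain a period of $F/H$. The reflection in a general analytic arc is defined only near the arc, and may branch long before it reaches the next translate. Nevertheless, the possible ambiguities turn out to be very special.

Call $\Gamma\subseteq\C$ \emph{transversal} if it contains a convergent sequence whose terms have pairwise distinct real parts. Every curve not contained in a vertical line is transversal. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $\Gamma\subseteq\C$ be transversal, and suppose that $\Lambda\subseteq\R$ lies in no arithmetic progression. If $F,H\in\fo$ satisfy $|F|=|H|$ on $\Gamma+i\Lambda$ and $F\not\sim H$, then $F/H$ is a rational function of $z$, or a rational function of $e^{\xi z}$ for some $\xi\neq0$.
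\end{theorem}

\subsection{Translates of graphs}

For a continuous function $u:\R\to\R$ let $\Gamma_u=\{x+iu(x):x\in\R\}$. Arithmetic progressions can also obstruct uniqueness on curved graphs. For instance, the functions $1\pm(1+i)\sinh z$ have equal modulus on $\Gamma_u+i\pi\Z$ for $u(x)=\arctan(\tanh x)$. There is no other obstruction.

\begin{theorem}\label{thm:graph}
Let $\Lambda\subseteq\R$. The set $\Gamma_u+i\Lambda$ is a uniqueness set for the phase retrieval problem in $\fo$ for every continuous $u:\R\to\R$ if and only if $\Lambda$ lies in no arithmetic progression.
\end{theorem}

Thus the graphs of $u$, $u+1$ and $u+\sqrt2$ suffice for every $u$.

\subsection{Perturbed progressions}

Under a stronger condition on $\Lambda$, the shape and length of the curve play no role.

\begin{theorem}\label{thm:arc}
Suppose that $\Lambda\subseteq\R$ is not contained in any set $a\Z+E$ with $a\in\R$ and $E$ finite. Then $\Gamma+i\Lambda$ is a uniqueness set for the phase retrieval problem in $\fo$ for every transversal $\Gamma$.
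\end{theorem}

This applies to the perturbed progressions of \cite{Liehr},
\[
\Lambda=\{an+b+p_n:n\in\Z\},\qquad a\neq0,\quad p_n\neq0,\quad \lim_{|n|\to\infty}p_n=0.
\]
Indeed, their difference sets accumulate at $a$, whereas the difference set of $a'\Z+E$ is locally finite.

\subsection{Gabor phase retrieval from parallel curves}

The Gabor transform of $f\in L^2(\R)$ is
\[
\mathcal Gf(x+i\omega)=\int_\R f(t)e^{-\pi(t-x)^2}e^{-2\pi i\omega t}\,dt .
\]

\begin{corollary}\label{cor:gabor}
Let $\theta\in\R$. Suppose that $\Gamma=\Gamma_u$ and $\Lambda$ lies in no arithmetic progression, or that $\Gamma$ and $\Lambda$ are as in Theorem \ref{thm:arc}. If $f,g\in L^2(\R)$ satisfy $|\mathcal Gf|=|\mathcal Gg|$ on $e^{i\theta}(\Gamma+i\Lambda)$, then $f\sim g$.
\end{corollary}

\subsection{The role of the assumptions}

For lines no growth condition is needed. For curves one is needed, and the exponential alternative in Theorem \ref{thm:main} does occur.

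\begin{proposition}\label{prop:examples}
\begin{enumerate}
\item Let $u(x)=-\log\max(|\cos x|,|\sin x|)$ and $\Lambda=\{\log n:n\in\N\}$. There are entire functions $F\not\sim H$, bounded by $\exp(Ce^{2|z|})$, with $|F|=|H|$ on $\Gamma_u+i\Lambda$.
\item Let $\Lambda=2\pi\Z+\{0,1\}$. There are an analytic Jordan curve $\Gamma$ and polynomials $F\not\sim H$ in $e^z$ with $|F|=|H|$ on $\Gamma+i\Lambda$.
\end{enumerate}
\end{proposition}

After a dilation, (1) shows that Theorems \ref{thm:graph} and \ref{thm:arc} fail at the growth $\exp(Ce^{\varepsilon|z|})$ for every $\varepsilon>0$. We do not know what happens between this growth and finite order, nor whether $F/H$ can actually be rational in Theorem \ref{thm:main}.

\section{Proof of Theorem \ref{thm:main}}

The starting point is Stephenson's theorem that meromorphic functions which are real on a common curve have a common right factor \cite{Stephenson}; see also \cite{EremenkoNote,ER}. We then have to determine the right factors that translates of one function can share. Related equations were studied by Hansen and Shapiro for polynomial factors \cite{HS}, and by Hal\'asz for periodic compositions \cite{Halasz}. Two further ideas are borrowed. Euclidean orbifolds arise from the Riemann--Hurwitz formula as in work on functional equations for rational maps \cite{Eremenko,Pakovich}. Iterating commutators of maps near the identity is the method of Zassenhaus, which Ghys adapted to analytic maps \cite{Ghys}. For the classical theorems used below we refer to \cite{GM,GO,Milnor}.

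We write $D(z,r)$ for an open disc and $M(r,f)$ for the maximum modulus. A meromorphic function is \emph{real} on a set if it maps that set into $\R\cup\{\infty\}$. By the first main theorem in Ahlfors--Shimizu form, applied with two centres, a nonconstant meromorphic function has finite order if and only if, for some $\kappa$ and all large $r$, it takes no value more than $r^\kappa$ times in $D(0,r)$. In particular, finite order passes from $R\circ\phi$ to $\phi$. Also, $P(ae^{\xi z}+b)$ has infinite order if $a\xi\ne0$ and $P$ is periodic and nonconstant.

\subsection{Reduction and auxiliary results}

Let $F,H,\Gamma,\Lambda$ be as in Theorem \ref{thm:main}. We may assume $0\in\Lambda$, so that $\Lambda$ generates a dense subgroup $G$ of $\R$. The function
\[
Q(z)=i\,\frac{H(iz)-F(iz)}{H(iz)+F(iz)}
\]
is nonconstant and of finite order. Put $Q_t=Q(\cdot+t)$.

There is a convergent sequence of points with distinct imaginary parts such that each $Q_\lambda$, $\lambda\in\Lambda$, is real at all but finitely many of them. Near the limit, the set where $Q$ is real is a finite union of regular analytic arcs through the limit. One of these arcs, $\gamma$, contains a subsequence. By the identity theorem,
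\begin{equation}\label{eq:real}
Q_\lambda\text{ is real on }\gamma\text{ for every }\lambda\in\Lambda .
\end{equation}
The arc $\gamma$ is not a horizontal segment by construction. It is no other straight segment either, by Liehr's theorem. We have to show that $Q$ is a rational function of $z$ or of an exponential.

We need Stephenson's theorem in the following form.

\begin{lemma}\label{lem:factor}
For any family $(f_j)$ of nonconstant meromorphic functions in $\C$ there are a Riemann surface $X$, a holomorphic map $\phi:\C\to X$ and meromorphic functions $R_j$ on $X$ such that $f_j=R_j\circ\phi$ and the following holds.
\begin{enumerate}
\item If $\alpha_1,\alpha_2$ are nonconstant holomorphic functions on a disc and $f_j\circ\alpha_1=f_j\circ\alpha_2$ for all $j$, then $\phi\circ\alpha_1=\phi\circ\alpha_2$.
\item If all $f_j$ are real on some analytic arc, then $X$ has an anticonformal involution $\sigma$ with $R_j\circ\sigma=\overline{R_j}$. It fixes pointwise the image under $\phi$ of every such arc.
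\end{enumerate}
\end{lemma}

\begin{proof}
We use Weierstrass' construction of the analytic configuration. Consider families $(x_j(t))$ of nonconstant meromorphic functions on a common disc about $0$. The conformal germs that fix $0$ and preserve all $x_j$ form a finite cyclic group. Dividing by this group gives a \emph{reduced} family, which is injective near $0$. Reduced families modulo reparametrization form a disconnected Riemann surface: charts are obtained by moving the centre, and the Hausdorff property follows from the identity theorem.

Let $\phi(z)$ be the reduction of $(f_j(z+t))$, let $X$ be the component containing $\phi(\C)$, and let $R_j$ be given by $x_j(0)$. Substituting a nonconstant germ that fixes $0$ does not change the reduction of a family, which gives (1). The anticonformal involution $(x_j(t))\mapsto(\overline{x_j(\bar t)})$ fixes the points described in (2), and therefore preserves $X$.
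\end{proof}

A holomorphic map $J$ with $f\circ J=f$ will be called a \emph{symmetry} of $f$, and $J-\id$ its \emph{displacement}. Products of maps are compositions, and $\|\cdot\|$ is the supremum norm. For a disc or horizontal strip $\Omega$, let $\Omega_\delta$ be the set of its points at distance more than $\delta$ from the boundary.

\begin{lemma}\label{lem:sym}
\begin{enumerate}
\item Suppose that $f$ takes no value more than $N$ times in a disc of radius $\rho$. Then every symmetry $J$ of $f$ on this disc with $\|J-\id\|\le\rho/(100N)$ is the identity.
\item Let $J_k=\id+e_k$, $k=1,2$, be holomorphic on $\Omega$ with $\|e_k\|\le\delta/100$. Then $J_1^{-1}J_2^{-1}J_1J_2$ is defined on $\Omega_\delta$, with displacement at most $5\|e_1\|\|e_2\|/\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $e=J-\id$. Then $|e'|\le1/(50N)$ on the concentric disc of radius $\rho/2$. Suppose $e(\zeta)\ne0$ at a point $\zeta$ near the centre. Consecutive steps of the orbit $\zeta,J\zeta,\dots,J^N\zeta$ have ratio within $1/(50N)$ of $1$. Hence these $N+1$ points of one fibre are distinct, a contradiction.

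(2) On $\Omega_{\delta/2}$ we have $|e_k'|\le2\|e_k\|/\delta$. Thus $|J_1J_2-J_2J_1|\le4\|e_1\|\|e_2\|/\delta$ on $\Omega_\delta$. Now apply $(J_2J_1)^{-1}$.
\end{proof}

\begin{lemma}\label{lem:poly}
The functions $Q_\lambda$, $\lambda\in\Lambda$, are not all functions of one polynomial $P$ of degree $\nu\ge2$.
\end{lemma}

\begin{proof}
Suppose they are. Let $\omega=e^{2\pi i/\nu}$, and let $g(z)=\omega z+O(1)$ be the germ at infinity with $P\circ g=P$. Each $g_\lambda(z)=g(z-\lambda)+\lambda$ is a symmetry of $Q$, and hence so is
\[
k_\lambda(z)=g_\lambda g_0^{-1}(z)=z+(1-\omega)\lambda+O(1/z).
\]
Fix $p\in\Lambda\setminus\{0\}$. If two of the $k_\lambda$ do not commute, their commutator has the form $z+cz^{-m}+\cdots$ with $c\neq0$ and $m\geq1$. Taking the commutator with $k_p$ raises $m$ by exactly one. For large $m$ this contradicts Lemma \ref{lem:sym}(1) on $D(2r,r)$ as $r\to\infty$. So the $k_\lambda$ commute.

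Let $\Phi$ be a Fatou coordinate of $k_p$. It maps an attracting petal conformally onto a half-plane, and satisfies $\Phi\circ k_p=\Phi+(1-\omega)p$ and $\Phi'\to1$ at infinity. The function $\Phi\circ k_\lambda-\Phi$ is constant along orbits of $k_p$ and tends to $(1-\omega)\lambda$ on them, so it equals $(1-\omega)\lambda$. Therefore the periodic extension of $Q\circ\Phi^{-1}$ to $\C$ has every element of $(1-\omega)G$ as a period. This makes $Q$ constant.
\end{proof}

Now apply Lemma \ref{lem:factor} to $(Q_\lambda)_{\lambda\in\Lambda}$, so that $Q_\lambda=R_\lambda\circ\phi$. As $\phi$ is nonconstant, $X$ is the sphere, a torus, $\C$ or $\C^*$.

\subsection{The compact case}

\begin{proposition}\label{prop:compact}
If $X$ is compact, then $Q$ is a rational function of $z$ or of some $e^{\xi z}$.
\end{proposition}

\begin{proof}
We first show that $Q$ is of this form or elliptic.

\textbf{Step 1: periods.} Suppose that every element of $\Lambda$ has a positive integer multiple which is a period of $Q$. Then $\Lambda\subseteq\Q T$ for a real period $T\ne0$. Since $G$ is dense, $\Lambda+T\Z$ has an accumulation point. If $\phi(z)=\phi(z')$, then $Q(z+t)=Q(z'+t)$ for $t\in\Lambda+T\Z$, so $z-z'$ is a period. As $R_0$ has finite degree, $Q$ has finite valence modulo its periods, and Picard's theorem gives the assertion.

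We may therefore fix $p\in\Lambda$ such that no positive integer multiple of $p$ is a period. By compactness, each $Q_\lambda$ is algebraic over $\C(Q)$. Hence so is the field $\K$ generated by all $Q_t$, $t\in G$. Every $p$-periodic $v\in\K$ is constant. Otherwise all $Q_{np}$ would be roots of one polynomial over $\C(v)$, and two of them would coincide.

\textbf{Step 2: a flat structure.} Let $X_n$ be the compact Riemann surface with function field $\C(Q,Q_p,\dots,Q_{np})$, and let $\psi_n:\C\to X_n$ be the natural map. The genus of $X_n$ is at most one. There are maps $A,B:X_{n+1}\to X_n$ with
\[
A\circ\psi_{n+1}=\psi_n,\qquad B\circ\psi_{n+1}=\psi_n(\cdot+p),
\]
and their degrees do not increase with $n$. We claim that some $X_k$ carries a meromorphic $12$-differential $\omega$ with the following properties. The differentials $A^*\omega$ and $B^*\omega$ are proportional, and $E^*\omega=dw^{12}$ for a map $E:\C\to X_k$ that is rational, rational in an exponential, or doubly periodic.

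If some $X_k$ is a torus, take the twelfth power of a holomorphic $1$-form. Otherwise all $X_n$ are spheres. The Nevanlinna characteristics then satisfy
\[
T(r,\psi_n(\cdot+p))/T(r,\psi_n)\to\deg B/\deg A .
\]
Since $T(r,f(\cdot\pm p))\le(1+o(1))T(r+|p|,f)$ for nonconstant $f$, a limit other than $1$ would force exponential growth. So from some index on, and we consider only such indices, all the maps $A,B$ have the same degree $d$. If $d=1$, choose a coordinate $w$ in which the M\"obius map $BA^{-1}$ is affine, and take $\omega=dw^{12}$.

Let $d\ge2$. For a point $x$ of any $X_k$, consider the monotone limits
\[
\mu(x)=\lim_{n\to\infty}d^{-n}\#A^{-n}(x),\qquad \mu'(x)=\lim_{n\to\infty}d^{-n}\#B^{-n}(x).
\]
A comparison of degrees shows that $X_{k+n+1}$ is the normalized fibre product of $B:X_{k+1}\to X_k$ and $A^n:X_{k+n}\to X_k$. For $y\in X_{k+1}$ this gives
\[
\#A^{-n}(y)=\sum_{x\in A^{-n}(By)}\gcd(\deg_yB,\deg_xA^n).
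\]
A term differs from $\deg_yB$ only if $x$ is one of the at most $2d-2$ critical values of $B:X_{k+n+1}\to X_{k+n}$. Hence, using symmetry for the second identity,
\begin{equation}\label{eq:mu}
\mu(y)=\deg_yB\cdot\mu(By),\qquad \mu'(y)=\deg_yA\cdot\mu'(Ay).
\end{equation}
It follows that $d^n\mu(x)=\sum_{B^ny=x}\mu(y)\le\#B^{-n}(x)$. So $\mu\le\mu'$, and by symmetry $\mu=\mu'$.

By the Riemann--Hurwitz formula for $A^n$, the number $\chi_k=2-\sum_{x\in X_k}(1-\mu(x))$ lies in $[0,2]$. If $\mu(x)>0$, then $\#B^{-n}(x)\to\infty$, so $\mu$ takes values arbitrarily close to $1$ on these fibres. By \eqref{eq:mu} these values are integer multiples of $\mu(x)$, whence $1/\mu(x)\in\N$. Thus $1/\mu$ makes each $X_k$ an orbifold, and $A,B$ are orbifold coverings. In particular $\chi_{k+1}=d\chi_k$, which forces $\chi_k=0$.

The universal covering $E:\C\to X_k$ of an orbifold with Euler characteristic zero is, in suitable coordinates, an exponential, a cosine or an elliptic function. Its deck transformations preserve $dw^{12}$, which therefore descends to a differential $\omega$. By \eqref{eq:mu}, $A^*\omega$ and $B^*\omega$ have the same divisor. This proves the claim.

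\textbf{Step 3: integration.} Write $\psi_k^*\omega=v(z)\,dz^{12}$, so that $v(\cdot+p)/v$ is constant. We have $v/(Q')^{12}\in\K$, and $Q_t'/Q'\in\K$ for $t\in G$ by implicit differentiation. Therefore $v(\cdot+t)/v$ is a $p$-periodic element of $\K$, hence constant. So $v'/v$ is $G$-periodic, hence constant.

Locally $\psi_k=E\circ h$ with $(h')^{12}=v$. Thus $h$ is affine or of the form $ae^{\xi z}+b$, and the identity holds globally. If $E$ is periodic, finite order excludes the second form. In all cases $Q$ is rational, rational in an exponential, or elliptic.

\textbf{Step 4: elliptic functions.} Suppose that $Q$ is elliptic with lattice $\mathcal L$. By Lemma \ref{lem:factor}(1), $\phi$ is $\mathcal L$-periodic. If $X$ is a torus, then $\phi$ and $\sigma$ lift to real affine maps, and $\gamma$ is straight. So $X$ is the sphere. By Abel's theorem, all fibres of $\phi$ in $\C/\mathcal L$ have the same sum. Since $\deg R_\lambda=\deg Q/\deg\phi$, the sum of the poles of $Q_\lambda$ is independent of $\lambda$. This means that $(\deg Q)\Lambda\subseteq\mathcal L$, contradicting the density of $G$.
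\end{proof}

\subsection{The noncompact case}

We assume that $X$ is $\C$ or $\C^*$ and derive a contradiction. Passing to the universal covering, where $\sigma$ lifts to the reflection in a line, we arrange that
\begin{equation}\label{eq:factor}
Q(z+\lambda)=R_\lambda(\phi(z)),\qquad \lambda\in\Lambda,
\end{equation}
where $\phi\in\fo$ is real on $\gamma$, and the $R_\lambda$ are meromorphic in $\C$ and real on $\R$. The function $\phi$ is not affine because $\gamma$ is not straight. By Lemma \ref{lem:poly}, it is transcendental.

Fix $p\in\Lambda\setminus\{0\}$, and put $f_\lambda(\zeta)=R_\lambda(e^{2\pi i\zeta})$ and $S(\zeta)=\zeta+1$. Then
\begin{equation}\label{eq:f}
f_\lambda\circ S=f_\lambda,\qquad f_\lambda(-\bar\zeta)=\overline{f_\lambda(\zeta)}.
\end{equation}
Given a univalent branch $h$ of $\frac1{2\pi i}\log\phi$, let $\Theta(\zeta)=h(h^{-1}(\zeta)+p)$ be the translation by $p$ in the coordinate $h$. By \eqref{eq:factor},
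\begin{equation}\label{eq:theta}
f_p(\zeta)=Q(h^{-1}(\zeta)+p)=f_0(\Theta(\zeta)).
\end{equation}
Thus $f_p$ has the two symmetries $S$ and $\Theta^{-1}S\Theta$, which we compare far from the origin.

Below, $r\to\infty$ along a sequence, $L=\log r$, and $c,C$ are positive constants independent of $r$. We fix an integer $\kappa$ such that, for large $r$, $\log M(r,\phi)\le r^\kappa$ and $Q$ takes no value more than $N=\lfloor r^\kappa\rfloor$ times in $D(0,5r)$.

\begin{lemma}\label{lem:slow}
There are arbitrarily large $r$ with $\log M(r,\phi)>(\log r)^{20}$.
\end{lemma}

\begin{proof}
Suppose not. Then $z\phi'/\phi=\sum_kz/(z-z_k)$, where the $z_k$ are the zeros of $\phi$. Their counting function satisfies $n(t)\to\infty$ and $n(t)=O(\log^{20}t)$.

\textbf{Step 1: an annulus on which $\phi$ resembles a monomial.} Put $\nu_0=n(rL^{-30})$ and $n'=n(rL^{30})-\nu_0$. We can choose arbitrarily large $r$ with $n'\le L^{-1/2}\nu_0$, since otherwise iteration would give $\log n(t)\ge c(\log t)^{1/2}/\log\log t$.

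Let $r\le|z|\le4r$. The $\nu_0$ smallest zeros contribute $(1+o(1))\nu_0$ to the sum, and the zeros beyond $rL^{30}$ contribute $o(1)$. By Cartan's lemma, the remaining ones contribute $O(L^{1/4}n'\log(n'+2))=o(\nu_0)$ outside at most $n'$ discs with total radius at most $rL^{-1/4}$. We may take the closures of these discs disjoint. Outside them, $z\phi'/\phi=(1+o(1))\nu_0$.

Choose two circles about $0$, with radii in $[r,2r]$ and $[3r,4r]$, that miss the closed discs. On each of them $\log|\phi|$ oscillates by $o(\nu_0)$. Along a radial segment that misses the discs, it increases by at least $\nu_0/3$ between them. Its values on the boundaries of the discs between the circles fill at most $n'$ intervals of total length $o(\nu_0)$.

Hence there is an interval of length $c\nu_0/(n'+1)\to\infty$ whose values are taken by $\log|\phi|$ in the perforated annulus but not on its boundary. A component of the corresponding preimage is a finite unbranched covering of a round annulus. So we obtain a holomorphic function $z(\zeta)$ on a strip $|\im\zeta-y_0|<4$, with an integer period $\nu$ and injective modulo $\nu$, such that
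\[
\phi(z(\zeta))=e^{2\pi i\zeta},\qquad z'(\zeta)/z(\zeta)=(1+o(1))\,2\pi i/\nu_0 .
\]
Horizontal lines are mapped to Jordan curves along which $\arg z$ increases, so $\nu=(1+o(1))\nu_0$.

\textbf{Step 2: small symmetries.} With $h^{-1}=z(\cdot)$, we have $\Theta(\zeta)=\zeta+(1+o(1))p/z'(\zeta)$ for $|\im\zeta-y_0|<3$. Let $j=\lfloor\nu/2\rfloor$. The map $K=\Theta^{-1}S^{-j}\Theta S^j$ is a symmetry of $f_p$ on $|\im\zeta-y_0|<2$. Its displacement $d=(-2+o(1))p/z'$ is $\nu$-periodic, and uniformly in $\zeta$,
\begin{equation}\label{eq:d}
|d|\asymp\nu/r,\qquad d(\zeta+1)/d(\zeta)\to1,\qquad d(\zeta+j)/d(\zeta)\to-1 .
\end{equation}

Let $J=\id+e\ne\id$ be a symmetry of $f_p$ on a concentric strip $\Omega$ of half-width between $1$ and $2$, where $e$ is $\nu$-periodic and $\|e\|\le\|d\|$. Put $\delta=L^{-2}$. We claim that $\Omega_{2\delta}$ carries a nontrivial symmetry whose displacement is $\nu$-periodic and at most $\|e\|/2$.

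If $J$ and $K$ do not commute, take their commutator. If they commute, then $e(\zeta+d)-e(\zeta)=d(\zeta+e)-d(\zeta)$. Taylor's formula gives $e'd-d'e=O(\delta^{-2}\|e\|\|d\|^2)$ on $\Omega_\delta$, that is, $(e/d)'=O(\delta^{-2}\|e\|)$. By periodicity, $e=\alpha d+o(\|e\|)$ on $\Omega_\delta$ for some constant $\alpha$. If $|e|\le\|e\|/2$ on $\Omega_\delta$, take $J$ itself. Otherwise $|\alpha d|\asymp\|e\|$, and \eqref{eq:d} gives $e(\zeta+1)-e(\zeta)=o(\|e\|)$ and $e(\zeta+j)\ne e(\zeta)$. Then $J^{-1}S^{-1}JS$ is as claimed.

Starting with $K$, apply the claim $\lfloor L^2/2\rfloor$ times. This produces a nontrivial symmetry with displacement $O(2^{-L^2/2})$ on $D(iy_0,1)$. By \eqref{eq:theta}, $f_p$ takes no value more than $N$ times there. This contradicts Lemma \ref{lem:sym}(1).
\end{proof}

Next we find a segment near which $\phi$ resembles an exponential. Put $a=\phi'/\phi$. Let $\Pi$ be either $\C$, or a half-plane with $0\in\partial\Pi$ that carries a fixed positive proportion of $\int_0^{2\pi}\log^+|\phi(te^{i\theta})|\,d\theta$ for all large $t$.

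\begin{lemma}\label{lem:segment}
Let $b>0$. For a sequence $r\to\infty$ there are points $z_0\in\Pi$ with $|z_0|\le r$, and radii $\rho\ge cL^3/|a(z_0)|$, such that the following holds for $I=[z_0-b,z_0+b]$.
\begin{enumerate}
\item $|\phi(z_0)|\to\infty$, and $|\phi|\le|\phi(z_0)|$ on $[0,z_0]$.
\item $a/a(z_0)=1+o(r^{-1/2})$ on $I$.
\item $a/a(z_0)=1+O(L^{-5})$ on the $\rho$-neighbourhood $\mathcal N$ of $I$, and $\mathcal N\subseteq D(0,2r)$.
\end{enumerate}
\end{lemma}

\begin{proof}
There are arbitrarily large $t$ such that $T=\log M(t,\phi)$ satisfies $T>(\log t)^{20}$ and $\log M(64t,\phi)\le CT$. To find them, start from Lemma \ref{lem:slow} and multiply the radius by $64$ until the second inequality holds. For large $C$ this terminates, by finite order, and preserves the first inequality.

The mean of $\log^+|\phi|$ on $|z|=2t$ is at least $T/3$. So $\log|\phi(2te^{i\theta})|\ge2c_0T$ for a set of directions in $\Pi$ of measure at least $c_0$, with a fixed $c_0>0$. Let $\mathcal E$ be the set of $z\in\Pi\cap D(0,2t)$ such that $\log|\phi(z)|\ge c_0T$ and $|\phi|\le|\phi(z)|$ on $[0,z]$. Following the running maximum of $\log|\phi|$ along rays gives $\int_{\mathcal E}|a(z)||z|^{-1}\,dA\ge cT$.

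As $\sum k^{-2}<\infty$, there is $r=2^k\le4t$ with
\[
\int_{\mathcal E\cap D(0,r)}|a|\,dA\ge crTL^{-2}.
\]
Here $cL^{20}\le T\le c_0^{-1}\log M(r,\phi)$, so $r\to\infty$ and $\log T=O(L)$. There are $O(T)$ zeros $z_k$ of $\phi$ in $D(0,4r)$. On $D(0,2r)$, the Poisson--Jensen formula gives
\[
|a(z)|\le\frac{CT}r+\sum_k\frac1{|z-z_k|},\qquad |a'(z)|\le\frac{CT}{r^2}+\sum_k\frac1{|z-z_k|^2}.
\]
With respect to normalized area on $D(0,r)$, the $L^{3/2}$-norm of $a$ is therefore $O(T/r)$. By H\"older's inequality, the points $z_0\in\mathcal E\cap D(0,r)$ with $|a(z_0)|\ge cT/(rL^2)$ have measure at least $cL^{-6}$.

Put $\rho=rL^5/T$ and $g(z)=Tr^{-2}+\sum_k(\rho+|z-z_k|)^{-2}$. The points $z_0$ for which a zero lies within $2\rho$ of $I$ have measure $O(T\rho(1+\rho)r^{-2})=O(L^{-10})$. The mean of $\int_Ig$ over $z_0$ is $O(TLr^{-2})$, so $\int_Ig\le TL^8r^{-2}$ outside a set of measure $O(L^{-7})$. We can thus choose $z_0$ as in the previous paragraph and outside both exceptional sets.

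Then $|a'|\le Cg$ on $\mathcal N$. Hence $|a-a(z_0)|\le C|a(z_0)|L^{10}/r$ on $I$, which gives (2). Since $g$ changes by a bounded factor over distances at most $\rho$, passing from $I$ to $\mathcal N$ adds an error of at most
\[
C\rho\max_Ig\le C(1+\rho)TL^8r^{-2}\le C|a(z_0)|\big(L^{10}/r+L^{15}/T\big).
\]
This gives (3).
\end{proof}

Let $h$ be a branch of $\frac1{2\pi i}\log\phi$ on the convex set $\mathcal N$. It is univalent by (3). If $z,z+p\in I$, then $\Theta$ is defined on $D(h(z),cL^3)$ and satisfies $\Theta'=1+O(L^{-5})$ there. On this disc $f_p$ takes no value more than $N$ times. We write $x\approx y$ if $|x-y|\le Ce^{-cL^2}$. Such errors remain of the same form after multiplication by a fixed power of $r$.

\begin{lemma}\label{lem:affine}
Let $z,z+p\in I$ and $\zeta_0=h(z)$. Then $\Theta$ extends from $D(\zeta_0,L)$ to the strip $|\im(\zeta-\zeta_0)|<L$, and there are positive integers $m,n\le2N$ such that on this strip
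\[
\Theta(\zeta+n)=\Theta(\zeta)+m,\qquad \Theta(\zeta)\approx\Theta(\zeta_0)+\tfrac mn(\zeta-\zeta_0).
\]
If $m=n$, one can take $m=n=1$.
\end{lemma}

\begin{proof}
All discs in this proof are centred at $\zeta_0$. We use two facts about a holomorphic function $e$ that is bounded by a power of $r$ on a disc of radius $R\asymp L^2$.

(a) If $e$ is $1$-periodic, then $e\approx\text{const}$ on $|\im(\zeta-\zeta_0)|<R/2$. This follows from its Fourier series.

(b) If $e(\zeta+\tau)\approx e(\zeta)$ with $1/N\le|\tau|\le C$, then $e'\approx0$ on the disc of radius $R/2$. Indeed, by Taylor's formula and Cauchy's estimate, reducing the radius by a large constant halves the supremum of $|e'|$, up to an error $\approx0$. This can be repeated $cL^2$ times.

\textbf{Step 1: commutation.} We show that every symmetry $J$ of $f_p$ with displacement $O(1)$ on $D(\zeta_0,L^2)$ commutes with $S$. Starting from $S$, repeatedly replace the current map by its commutator with $S$ or $J$, as long as one of these is nontrivial. By Lemma \ref{lem:sym}(2), each step halves the displacement and reduces the radius by a constant. By Lemma \ref{lem:sym}(1), the process stops after $O(L)$ steps.

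It ends with a symmetry $J_*\ne\id$ on $D(\zeta_0,L^2/2)$ that commutes with both $S$ and $J$. By (a), $J_*(\zeta)\approx\zeta+\tau$, and $|\tau|\ge1/N$ by Lemma \ref{lem:sym}(1). Now (b), applied to $J-\id$, gives $J'\approx1$ on a disc of radius $cL^2$. The commutator of $J$ and $S$ therefore has displacement $\approx0$, so it is the identity.

\textbf{Step 2: reflections.} Let $n_0,n_1$ be the integers nearest to $2\re\zeta_0$ and $2\re\Theta(\zeta_0)$. Put
\[
K=\Theta^{-1}S\Theta,\qquad \sigma_0(\zeta)=n_0-\bar\zeta,\qquad \sigma_1(\zeta)=\Theta^{-1}\big(n_1-\overline{\Theta(\zeta)}\big).
\]
By \eqref{eq:f} and \eqref{eq:theta}, Step 1 applies to $K$ and to $\sigma_0\sigma_1$. By (a), $K$ extends to a strip of half-width $L^2/2$, on which $K(\zeta)\approx\zeta+\tau$ with a new constant $\tau=1+o(1)$. Likewise $\sigma_1(\zeta)\approx\text{const}-\bar\zeta$. The identity $K\sigma_1K=\sigma_1$ now shows that $\im\tau\approx0$.

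\textbf{Step 3: rational slope.} For $\zeta\in D(\zeta_0,1)$, the points $\zeta,K\zeta,\dots,K^N\zeta$ therefore lie in $D(\zeta_0,3)+\Z$. They belong to one fibre of $f_p$, so two of them are congruent modulo $1$. Since $K$ is injective, the identity theorem gives $K^m=S^n$ for some $1\le m\le N$ and some integer $n$. Hence $\tau\approx n/m$, and $K^j(\zeta)\approx\zeta+jn/m$ uniformly in $j\in\Z$ for $|\im(\zeta-\zeta_0)|<L$.

From $\Theta\circ K=\Theta+1$ and (b) we get $\Theta'\approx m/n$ on a disc of radius $cL^2$. The formula $\Theta(\zeta)=\Theta(K^j\zeta)-j$ gives the required extension. If $m=n$, then $K=S$ by Lemma \ref{lem:sym}(1).
\end{proof}

We now turn this local information into a global identity.

\begin{proposition}\label{prop:global}
There are constants $c_1,c_2$ with $\phi(z+p)=c_1\phi(z)+c_2$.
\end{proposition}

\begin{proof}
Let $k_0=6\kappa+1$, and use Lemma \ref{lem:segment} with $b=k_0|p|$. The slope $s=m/n$ of Lemma \ref{lem:affine} satisfies $s\approx a(z+p)/a(z)$. Distinct fractions with denominators at most $2N$ differ by at least $(2N)^{-2}$, so $s$ is independent of $z$ by continuity. Moreover $|s-1|\le r^{-1/2}$.

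Let $\zeta_0=h(z_0)$. Composing the extensions at $z_0,z_0+p,\dots$ gives maps $\Theta_j$, $0\le j\le k_0$, on the strip $|\im(\zeta-\zeta_0)|<2$. They are $\approx$ affine with slope $s^j$, and $\phi(z+jp)=\exp(2\pi i\Theta_j(h(z)))$ when $|h(z)-\zeta_0|<2$. The functions $\exp(2\pi i\Theta_j)$ have a common integer period, which can be taken to be $1$ if $s=1$.

\textbf{Step 1: a closed curve.} Let $\zeta_1=\zeta_0-iy$ and $\eta=e^{2\pi y}|\phi(z_0)|$, where $0<y<1$. By the Denjoy--Carleman--Ahlfors theorem, $\phi$ has finitely many asymptotic values. So we can choose $y$ such that no critical or asymptotic value of $\phi$ has modulus $\eta$. If $s\ne1$, then $|s-1|\ge1/(2N)$, and we can also require that $\im\Theta_1\ne\im\zeta_1$ everywhere on $\zeta_1+\R$.

The path $e^{2\pi i(\zeta_1+x)}$ lifts under $\phi$ to an analytic path $\ell:\R\to\C$ with $\ell(0)=h^{-1}(\zeta_1)$. By analytic continuation,
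\begin{equation}\label{eq:ell}
\phi(\ell(x)+jp)=\exp\big(2\pi i\Theta_j(\zeta_1+x)\big),\qquad x\in\R,\quad 0\le j\le k_0 .
\end{equation}

For $k=k_0$ or $k=1$, apply Lemma \ref{lem:factor} to the functions $\phi(\cdot+jp)$, $0\le j\le k$. This gives $\phi(\cdot+jp)=U_j\circ\psi$, with $\psi$ and $U_j$ independent of $r$. The surface $Z=\psi(\C)$ carries the nonconstant holomorphic function $U_0$, so we may take $Z=\C$ or $Z=\C^*$.

By \eqref{eq:ell} and Lemma \ref{lem:factor}(1), the path $\beta=\psi\circ\ell$ is periodic. It is a lift of a circle under $U_0$ and meets no critical point, so it traces a Jordan curve and its least period $W$ is an integer. Over one period, $U_j\circ\beta$ winds $s^jW$ times around $0$. Thus
\begin{equation}\label{eq:W}
s^kW\in\Z,\qquad\text{and}\qquad W=1\ \text{ if } s=1 .
\end{equation}
By Lemma \ref{lem:segment}(1), the component of $\{|\phi|<\eta\}$ bordering on $\ell$ contains $0$. Likewise, the component $\Delta$ of $\{|U_0|<\eta\}$ bordering on $\beta$ contains $\psi(0)$. Since $\eta\to\infty$, these components eventually contain any given compact subset of $\C$ and of $Z$, respectively.

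\textbf{Step 2: $s=1$ for large $r$.} Suppose that $s\ne1$ along a subsequence, and take $k=k_0$.

If $\psi$ is a polynomial, then $\ell$ traces a Jordan curve as well. By the choice of $y$, $|\phi|\ne\eta$ on $\ell+p$, so $\ell$ and $\ell+p$ are disjoint. Both surround $0$, so they are nested. This is impossible for translates.

So $\psi$ is transcendental. The reduced denominator of $s$ is at least $r^{1/2}$, and \eqref{eq:W} gives $W\ge r^{k_0/2}$. We now bound $W$ from above. Passing to a subsequence, and replacing $\psi$ by $1/\psi$ if necessary when $Z=\C^*$, we may assume $|\beta|>1$. Define $v=\log^+(|U_0|/\eta)$ for $|w|>1$ and $v=0$ for $|w|\le1$. This function is subharmonic in $\C$ and vanishes on $\beta$.

Put $t_0=M(2r,\psi)\ge|\beta(0)|$. By Schottky's theorem, $\psi(D(0,2r^2))$ contains a circle $|w|=t_1$ with $t_1\ge cM(r^2,\psi)$. Hence $v\le\log M(2r^2,\phi)\le r^{3\kappa}$ on $D(0,t_1)$. Since $\log M(t,\psi)$ is convex in $\log t$ with slope tending to infinity, $t_1/t_0$ eventually exceeds every fixed power of $r$.

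Suppose that $\beta$ reaches the circle $|w|=t_1/2$. Then Beurling's estimate for harmonic measure gives
\[
v(w)\le C(rt_0/t_1)^{1/2}r^{3\kappa}\le1,\qquad |w|\le rt_0 .
\]
On the other hand, $\log M(t,U_0)$ is a fixed convex function of $\log t$ whose value at $t_0$ is at least $\log\eta\to\infty$. Its slope is thus eventually at least $c>0$, so $\log M(rt_0,U_0)\ge\log\eta+cL$. This is a contradiction.

Therefore $\beta\subseteq D(0,t_1/2)$. The Riesz measure of $v$ gives $\beta$ the mass $W$, and Jensen's formula yields $W\log2\le r^{3\kappa}$. This contradicts $k_0>6\kappa$.

\textbf{Step 3: conclusion.} Take $k=1$. By Step 2 and \eqref{eq:W}, $W=1$. By \eqref{eq:ell}, both $U_0$ and $U_1$ are injective on the Jordan curve $\beta$. If $Z=\C$, they are therefore univalent on its interior $\Delta$. These domains exhaust $\C$, so $U_0$ and $U_1$ are affine, and we are done.

If $Z=\C^*$, then $\psi=e^P$ with a polynomial $P$, which is affine by Lemma \ref{lem:poly}. We may assume $\psi=e^{\xi z}$. Since $\Delta$ contains the unit circle, $\beta$ does not bound a disc in $\C^*$, so it surrounds $0$. As before we may assume $|\beta|>1$, and then the curves $\beta$ tend to infinity. By the argument principle and Picard's theorem, $U_0$ has a simple pole at infinity.

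Suppose that $U_0$ has a nonzero principal part $V$ at $0$. The function $V(e^{\xi z})$ is periodic and nonconstant, so its characteristic is at least $ct$. It is bounded for $\re\xi z\ge0$, where also $\log^+|\phi|=O(1+|z|)$. On $\Pi=\{\re\xi z<0\}$ it differs from $\phi$ by a bounded function. So $\Pi$ is admissible in Lemma \ref{lem:segment}.

Repeating the argument with $z_0\in\Pi$ gives curves with $|\beta|<1$, and shows that $U_0$ has a simple pole at $0$ too. Then $\phi$ is a linear combination of $1$, $e^{\xi z}$ and $e^{-\xi z}$ in which both exponentials occur. So it is an entire function of $(z-z_*)^2$ for some $z_*$, contrary to Lemma \ref{lem:poly}. Hence $U_0$ is affine, and the assertion follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Proposition \ref{prop:compact}, it remains to refute \eqref{eq:factor}. Proposition \ref{prop:global} holds for every $p\in\Lambda\setminus\{0\}$, so $\phi''/\phi'$ is $G$-periodic and hence constant. Thus $\phi=c_1e^{\xi z}+c_2$, and $Q(z)=R(e^{\xi z})$ with $R$ meromorphic in $\C$.

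The line $Y=\{w:c_1w+c_2\in\R\}$ misses $0$, because $\gamma$ is not straight. By \eqref{eq:factor}, $R$ is real on every line $e^{\xi\lambda}Y$, $\lambda\in\Lambda$. So $R$ is invariant under the product of the reflections in $Y$ and $e^{\xi\lambda}Y$, which is a rigid motion with derivative $e^{2i\lambda\im\xi}$.

Since $Q$ has finite order, $R$ is not periodic. The discrete group of orientation-preserving motions leaving $R$ invariant therefore contains no nontrivial translation, and is finite. As $G$ is dense, this forces $\im\xi=0$. But then, for $\lambda\ne0$, the two lines are distinct and parallel, and the product is a nontrivial translation. This contradiction completes the proof.
\end{proof}

\section{Proof of the consequences of Theorem \ref{thm:main}}

Recall that near a point of the sphere, the level set $\{|R|=1\}$ of a nonconstant rational function is either empty or consists of $2m$ analytic arcs that leave the point at equal angles $\pi/m$.

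\begin{proof}[Proof of Theorem \ref{thm:graph}]
Necessity is the case $u=0$ of \cite[Theorem 1.1]{Liehr}. For sufficiency, suppose that $F\not\sim H$ have equal modulus on $\Gamma_u+i\Lambda$. We may assume that $\Lambda$ contains $0$ and some $p>0$. By continuity, $q=F/H$ is unimodular on $\Gamma_u+i\Lambda$. Theorem \ref{thm:main} leaves three cases.

\textbf{Case 1: $q$ is rational.} The right ends of $\Gamma_u$ and $\Gamma_u+ip$ tend to infinity in the same direction, and hence along the same arc of the level set. So the two graphs intersect, which is absurd.

\textbf{Case 2: $q=R(e^{\xi z})$, and $\re\xi z$ is unbounded on $\Gamma_u$.} We may assume it is unbounded above. For large $\re\xi z$, the level set of $q$ consists of curves parametrized by $\re\xi z$. Along them, $\im\xi z$ tends to the distinct points of a progression with difference $\pi/m$. Hence $\lambda\re\xi\in\frac\pi m\Z$ for all $\lambda\in\Lambda$, so $\re\xi=0$.

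Translation by $ip$ then preserves $\im\xi z$. Take a subarc of $\Gamma_u$ on which $\re\xi z$ is large and varies by more than $p|\xi|$. This subarc and its translate lie on the same level curve and overlap, which is again absurd.

\textbf{Case 3: $q=R(e^{\xi z})$, and $\re\xi z$ is bounded on $\Gamma_u$.} Then $\im\xi z$ is unbounded on $\Gamma_u$. Choose a ray from $0$ that meets $\{|R|=1\}$ in a finite set. Infinitely many points of $\Gamma_u$ are mapped to this ray by $e^{\xi z}$, so two have the same image. The subarc $\Gamma_0$ between them is mapped to a closed, piecewise analytic curve $C$.

Let $\tilde R=i(1-R)/(1+R)$, and apply Lemma \ref{lem:factor} to the functions $\tilde R(e^{\xi(z+i\lambda)})$, $\lambda\in\Lambda$. By part (1), the common factor is a function of $e^{\xi z}$. As such it has finite valence, so it is rational by Picard's theorem. Together with part (2), this gives
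\[
\tilde R(e^{i\xi\lambda}w)=R_\lambda(\chi(w)),
\]
where $\chi$ is rational and real on $C$, and $R_\lambda$ is rational and real on $\R$. With $\omega$ the spherical area form and $\ind$ the winding number, consider
\[
\mathcal A(\lambda)=\int\ind(e^{i\xi\lambda}C,\cdot)\,\tilde R^*\omega=\int n\,R_\lambda^*\omega,\qquad n(v)=\sum_{\chi(w)=v}\ind(C,w).
\]
The function $n$ is constant on the upper and on the lower half-plane. Each of these carries half of the mass of $R_\lambda^*\omega$, and $\deg R_\lambda$ does not depend on $\lambda$. Hence $\mathcal A(p)=\mathcal A(0)$.

On the other hand, the two vertical sides of the region between $\Gamma_0$ and $\Gamma_0+ip$ differ by a period of $e^{\xi z}$. By the argument principle, $\ind(C,w)-\ind(e^{i\xi p}C,w)$ counts the solutions of $e^{\xi z}=w$ in this region. Hence $\mathcal A(0)>\mathcal A(p)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:arc}]
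Suppose that uniqueness fails, and assume $0\in\Lambda$. By Theorem \ref{thm:main}, $F/H=R\circ E$, where $R$ is rational and $E$ is one of the homomorphisms $z\mapsto z$ onto $\C$ or $z\mapsto e^{\xi z}$ onto $\C^*$. By \eqref{eq:real}, $|F/H|=1$ on $i\gamma+i\Lambda$.

Let $C$ be the real Zariski closure of $E(i\gamma)$. Its translates by the group elements $E(i\lambda)$ are irreducible components of the real algebraic curve $\{|R|=1\}$. There are finitely many components, while $E(i\Lambda)$ is infinite by the assumption on $\Lambda$. So the stabilizer of $C$ is an infinite real algebraic group, and contains a one-parameter subgroup $E(\R v)$ with $v\neq0$. Since $C$ is one-dimensional, $i\gamma$ is a straight segment with direction $v$, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gabor}]
We have $|\mathcal Gf(\bar z)|=e^{-\pi|z|^2/2}|\mathcal Bf(z)|$, where the Bargmann transform $\mathcal B$ is an injective linear map from $L^2(\R)$ to the entire functions of order at most two \cite[Section 3.4]{Groechenig}. Apply Theorem \ref{thm:graph} or Theorem \ref{thm:arc} to $\mathcal Bf(e^{-i\theta}z)$ and $\mathcal Bg(e^{-i\theta}z)$, with $\Gamma$ replaced by its complex conjugate and $\Lambda$ by $-\Lambda$.
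\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:examples}]
(1) The map $w=e^{-iz}$ sends $\Gamma_u+i\log n$ onto the boundary of the square $[-n,n]^2$. The Weierstrass function $\wp$ of the lattice $\Z+i\Z$ is real on all these boundaries. With $\sigma$ the Weierstrass sigma function of this lattice, take
\[
F(z)=\big((\wp+i)\sigma^2\big)(e^{-iz}),\qquad H(z)=\big((\wp-i)\sigma^2\big)(e^{-iz}).
\]

(2) Let $C$ be the circle $|w-1|=\sqrt2\sin\frac12$, which lies in the right half-plane, and let $\Gamma=\log C$. The circles $C$ and $e^iC$ are orthogonal. So some M\"obius map $l_1/l_2$, with $l_1,l_2$ affine, sends them to the coordinate axes. Take $F(z)=(l_1^2+il_2^2)(e^z)$ and $H(z)=(l_1^2-il_2^2)(e^z)$.
\end{proof}

\end{document}
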